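# Time-Memory Tradeoff for Bipartite Maximum Weighted Matching

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the working memory needed for $n\times n$ bipartite maximum weighted matching when the weights are read-only and the matching is sent to a write-only output. It is shown that for every $\epsilon>0$ and all large $n$, an algorithm that makes $T$ reads and keeps $S$ bits must have $TS\ge n^{3-\epsilon}$. This holds for integer weights bounded by a polynomial in $n$ whose degree depends on $\epsilon$. The bound needs no complexity assumption and allows randomization and any order of access. It holds even if the optimum is unique and only a fixed fraction of its edges is required. We also give a deterministic algorithm with $T=O(n^2\log^2(nW))$ and $S=O(n\log^2(nW))$ for integer weights between $0$ and $W$, where the computation between reads is not counted. Hence the exponent 3 is exact in this model.**

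## I. Introduction

The bipartite Maximum Weighted Matching (MWM) problem has $n^2$ weights, but its classical algorithms keep only $O(n)$ numbers and return to the weights whenever they need them. The Hungarian method [3] can be run in this way in $O(n^3)$ operations, and the scaling method of Gabow and Tarjan [4] in $O(n^{2.5}\log(nW))$ operations. Interior point methods reach nearly linear time on dense graphs [5], but they maintain data for individual edges.

Memory is also what separates the message passing algorithms for this problem. Cheng, Neely and Chugg [1] observed that the $n$ max-product messages leaving a node are described by two values and one index. Their algorithm, which we call the CNC algorithm, therefore stores $6n$ numbers, where a direct implementation of the max-product algorithm of [2] stores order $n^2$. They compare the two by computation and by memory. This raises the question of how far either resource can be reduced, by any method, without increasing the other.

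In this paper we prove that the product of the number of reads and the number of bits is at least $n^{3-\epsilon}$, for polynomially bounded integer weights. An algorithm that handles all such weights in time $n^{2+o(1)}$ must therefore use $n^{1-o(1)}$ bits, which is essentially the memory of the CNC algorithm. One that uses $n^{o(1)}$ bits must take time $n^{3-o(1)}$, which is essentially the time of the Hungarian method. To our knowledge, no time bound polynomially larger than the input size was known for this problem under any memory restriction when the order of access is free. We also show that the exponent cannot be raised if time is measured in reads.

The lower bound uses the framework of Borodin and Cook [6], which reduces it to showing that $n^{2-\delta}$ reads are exponentially unlikely to identify many optimal edges. We hide the optimum behind large random node potentials, so that an algorithm learns something only by finding cycles in a sparse random graph. With that many reads it can find a great many cycles. To make them useless we nest several random graphs of rapidly growing degree. This nesting idea is due to Behnezhad, Roghani and Rubinstein [11], who used it for sublinear-time estimation of matching size. The upper bound builds on the cutting plane approach of Blikstad et al. [13].

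Section II defines the model and Section III describes the hard weights. The lower bound is proved in Section IV and the upper bound in Section V. Section VI compares the results with earlier work, and Section VII lists what remains open.

## II. Mathematical model

The input is a matrix $w\in\{0,\dots,W\}^{n\times n}$ with $W\ge1$. Its rows and columns are the $2n$ nodes of a complete bipartite graph, and an entry $e=(u,v)$ is the edge joining row $u$ to column $v$. An MWM is a perfect matching of largest total weight.

A *$(T,S)$-algorithm*, with $S\ge 1$, has at most $2^S$ states and a fixed initial state. At each step, the state and the step number select an entry of $w$. Together with the value read, they determine the next state, a list of entries to append to the output, and whether to halt. The algorithm halts within $T$ steps and cannot read its output. A randomized $(T,S)$-algorithm is a probability distribution over such algorithms.

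This is the branching program model of [6]. Any program with $S$ bits of working storage and running time $T$ is a $(T,S)$-algorithm, so lower bounds on $T$ are lower bounds on running time.

A *decision tree* reads entries adaptively with no limit on memory. We assume that it never reads an entry twice.

We use four standard facts.

- **(F1)** If $X$ is binomial with mean $\mu$, then $\Pr[X\ge k]\le(e\mu/k)^k$ for $k>0$. This is at most $2^{-k}$ when $k\ge6\mu$.
- **(F2)** A random $n\times n$ bipartite graph with edge probability at least $(2\ln n)/n$ has a perfect matching with probability $1-o(1)$ [14].
- **(F3)** If $m$ elements receive independent uniform weights from $\{1,\dots,R\}$, then a fixed nonempty family of subsets has a unique lightest member with probability at least $1-m/R$ [15].
- **(F4)** A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume [16].

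## III. A hard family of weights

Fix $\delta\in(0,1/3)$. In this section and the next, $n$ is sufficiently large. All constants, including those hidden by $O(\cdot)$, depend only on $\delta$ and on the parameter $\rho$ of Theorem 1. Put

$$L=1+\lceil\log_{3/2}(1/\delta)\rceil,\qquad \gamma=\delta/6 ,$$

and, for $0\le\ell\le L$,

$$\gamma_\ell=\gamma\,(\gamma/9)^{L-\ell},\qquad d_\ell=n^{\gamma_\ell},\qquad R_\ell=n^{5(\ell+1)} .$$

Let $P=n^5R_L$. The random matrix $w$ is generated by the following independent choices.

1) Each entry $e$ receives a *level* $\lambda_e\in\{0,\dots,L,\infty\}$ with $\Pr[\lambda_e\le\ell]=d_\ell/n$ for $0\le\ell\le L$.

2) Each node $x$ receives a *potential* $p_x$, uniform on $\{P+1,\dots,2P\}$.

3) Each entry $e$ of finite level receives a *slack* $s_e$, uniform on $\{1,\dots,R_{\lambda_e}\}$.

For $e=(u,v)$ we set

$$w_e=\begin{cases}p_u+p_v-s_e, & \lambda_e<\infty,\\ 0,&\lambda_e=\infty .\end{cases}\tag{1}$$

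The weights lie in $\{0,\dots,W\}$ for $W=n^{5L+11}$. Let $E_\ell=\{e:\lambda_e\le\ell\}$, so that $E_0\subseteq E_1\subseteq\dots\subseteq E_L$. An entry of $E_\ell$ lies in $E_{\ell-1}$ with conditional probability

$$q_\ell=d_{\ell-1}/d_\ell\le n^{-\gamma_\ell/2}.\tag{2}$$

Let $\mathcal G$ be the event that both of the following hold:

- for each $0\le\ell\le L$, every node has degree at most $2d_\ell$ in $E_\ell$;
- the MWM is unique and is contained in $E_0$.

**Lemma 1:** $\Pr[\mathcal G]=1-o(1)$.

The degree bounds follow from the Chernoff bound, since each $d_\ell$ is a positive power of $n$. Define the slack of an entry of infinite level as $p_u+p_v$. The weight of any perfect matching is then $\sum_x p_x$ minus its total slack.

By (F2), $E_0$ contains a perfect matching with probability $1-o(1)$, and such a matching has total slack at most $nR_0$. The probability that some entry outside $E_0$ has slack at most $nR_0$ is at most $n^2\cdot nR_0/R_1=n^{-2}$. So every MWM lies in $E_0$ with probability $1-o(1)$. By (F3), the matching of least slack within $E_0$ is unique except with probability $n^2/R_0$. This proves Lemma 1.

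## IV. Proof of the Lower Bound

**Theorem 1:** For every $\epsilon\in(0,1)$ and $\rho\in(0,1]$ there is a constant $c=O(\log(2/\epsilon))$ such that the following holds for $W=n^c$ and all sufficiently large $n$. Suppose a randomized $(T,S)$-algorithm has this property: on every matrix in $\{0,\dots,W\}^{n\times n}$ with a unique MWM, with probability at least $\rho$ it outputs exactly $n$ distinct entries, of which at least $\rho n$ belong to the MWM. Then

$$TS\ge n^{3-\epsilon}.$$

We take $\delta=\epsilon/3$ and $c=5L+11$, and first study a single decision tree run on the matrix (1).

Let $F_\ell$ be the set of entries of $E_\ell$ that the tree reads. An entry of $F_\ell$ is *$\ell$-closing* if, at the moment it is read, its two nodes are already connected by previously read entries of $E_\ell$. We write:

- $c_\ell$ for the number of $\ell$-closing entries;
- $\Phi_\ell$ for the forest formed by the other entries of $F_\ell$;
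- $N_\ell$ for the number of row-column pairs connected in $F_\ell$ at the end of the run.

All of these are determined by the level array $\lambda$ and the leaf that the tree reaches.

The first step is to show that the tree learns about the levels inside $E_\ell$ only through its $\ell$-closing entries. For $1\le\ell\le L$, put $D=5nR_\ell$ and define the *$\ell$-blind experiment* as follows.

- The levels are drawn as in Section III.
- The potentials, and the slacks of entries with finite level above $\ell$, are drawn uniformly from their original ranges extended by $D$ at both ends.
- A read of an entry outside $E_\ell$ is answered by (1).
- A read of $(u,v)\in E_\ell$ that is not $\ell$-closing is answered by $p_u+p_v$.
- A read of an $\ell$-closing entry $e=(u,v)$ is answered by $p_u+p_v-\xi_e$, where $\xi_e$ is independent and uniform on $\{-D,\dots,D\}$.

All answers lie in $\{0,\dots,W\}$, so the tree can be run in this experiment. We write $\Pr_\ell$ for its probabilities and $\Pr$ for those of the true distribution.

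The blind answers depend on $\lambda$ only through the coarser array $(\max(\lambda_e,\ell))_e$. Therefore:

> $(*)$ Under $\Pr_\ell$, given the coarser array and the leaf, the sets $F_\ell$ and $\Phi_\ell$ are fixed, and the entries of $F_\ell$ belong to $E_{\ell-1}$ independently with probability $q_\ell$.

**Lemma 2:** Let $B=5L+7$. For every event $\mathcal E$ determined by $\lambda$ and the leaf, and every $C\ge0$,

$$\Pr[\mathcal E\text{ and }c_\ell\le C]\le 2\,n^{BC}\,{\Pr}_\ell[\mathcal E].$$

To prove this, fix $\lambda$ and a leaf $z$. They fix the entries read, the answers, $F_\ell$, $\Phi_\ell$ and $c_\ell$. In the true experiment, also condition on the slacks of the entries of $F_\ell$, each of which is at most $R_\ell$.

Since $\Phi_\ell$ is a forest, there are integers $\sigma_x$ with

$$\sigma_u+\sigma_v=s_e\qquad\text{for all }e=(u,v)\in\Phi_\ell .$$

To obtain them, set $\sigma=0$ at one node of each component and solve along the edges. Then $|\sigma_x|\le2nR_\ell$ for every node $x$.

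The remaining variables that affect the answers along the path to $z$ are the potentials and the slacks on $F_L\setminus F_\ell$. Map each choice of them to a choice of the blind variables by

$$\begin{aligned}
p'_x&=p_x-\sigma_x &&\text{for every node }x,\\
s'_e&=s_e-\sigma_u-\sigma_v &&\text{for }e=(u,v)\in F_L\setminus F_\ell,\\
\xi_e&=s_e-\sigma_u-\sigma_v &&\text{for }e=(u,v)\in F_\ell\setminus\Phi_\ell .
\end{aligned}$$

This map is injective, and its values lie in the blind ranges. It also preserves every answer along the path. On $\Phi_\ell$ we have $p'_u+p'_v=p_u+p_v-s_e$, and on the other entries of $F_L$ the terms $\sigma_u+\sigma_v$ cancel. So a choice that reaches $z$ is sent to a choice that reaches $z$.

At most $n^2+2n$ of the variables have an extended range, and each original range has length at least $n^5R_\ell$. The probability of a choice therefore exceeds that of its image by a factor of at most

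$$(1+10n^{-4})^{n^2+2n}\,(2D+1)^{c_\ell}\le2\,n^{Bc_\ell}.$$

Summing over the choices that reach $z$, and averaging over the slacks on $F_\ell$, gives

$$\Pr[z\mid\lambda]\le 2\,n^{Bc_\ell}\,{\Pr}_\ell[z\mid\lambda].$$

The array $\lambda$ has the same distribution in both experiments. Summing over the pairs $(\lambda,z)\in\mathcal E$ with $c_\ell\le C$ proves Lemma 2.

We now show that closing entries become rarer from each level to the one below it.

**Lemma 3:** There is a constant $K_1$ such that, for every $1\le a\le n^{1-\delta}$ and every decision tree of depth at most $2n^{2-\delta}$,

$$\Pr[\mathcal G\text{ and }c_1>K_1a]\le2L\cdot2^{-a}.$$

Condition on all potentials and on the levels and slacks of the entries read so far. The next entry to be read is then determined, and it lies in $E_\ell$ with probability $d_\ell/n$. This has two consequences.

First, $|F_L|$ is dominated by a binomial variable with mean at most $2n^{1-\delta+\gamma}$. With $r=12n^{1-\delta+\gamma}$, fact (F1) gives

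$$\Pr[|F_L|\ge r]\le2^{-a}.\tag{3}$$

Second, call a read *internal* if its two nodes are already connected by the entries of $E_\ell$ read so far. There are at most $N_\ell$ internal reads, and $c_\ell$ counts those that lie in $E_\ell$. For a fixed $N$, the number of successes among the first $N$ internal reads is dominated by a binomial variable with mean $Nd_\ell/n$. Hence

$$\Pr[N_\ell\le N\text{ and }c_\ell\ge6Nd_\ell/n+a]\le2^{-a}.\tag{4}$$

Put $\eta_\ell=(3/2)^{L-\ell}\delta$. By downward induction on $\ell$, we find numbers $C_\ell\ge a$ with $C_\ell=O(a+n^{1-\eta_\ell})$ such that

$$\Pr\big[\mathcal G\text{ and }(|F_L|\ge r\text{ or }c_\ell>C_\ell)\big]\le2(L-\ell+1)\,2^{-a}.\tag{5}$$

Since $\eta_1\ge1$, the case $\ell=1$ gives the lemma.

For $\ell=L$, the bound $|F_L|<r$ implies $N_L\le r^2$. Take $C_L=6r^2d_L/n+a$, which is $O(n^{1-2\delta+3\gamma}+a)$ and hence $O(n^{1-\delta}+a)$. Then (5) follows from (3) and (4).

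Now assume (5) for some $\ell\ge2$, and put

$$h=\lceil8/\gamma_\ell\rceil,\qquad j=\lceil(B+1)C_\ell\rceil .$$

Let $\mathcal E$ be the event that $\Phi_\ell\cap E_{\ell-1}$ contains $j$ edge-disjoint paths of $h$ edges each. A path in a forest is determined by its ends, so $\Phi_\ell$ has at most $2n^2$ paths. By (2) we have $q_\ell^h\le n^{-4}$. Property $(*)$ now gives

$${\Pr}_\ell[\mathcal E]\le(2n^2q_\ell^h)^j\le n^{-j},$$

and Lemma 2 gives

$$\Pr[\mathcal E\text{ and }c_\ell\le C_\ell]\le2n^{-C_\ell}\le2^{-a}.\tag{6}$$

Suppose that $\mathcal G$ holds, $|F_L|<r$, $c_\ell\le C_\ell$, and $\mathcal E$ fails. We bound $N_{\ell-1}$.

Delete from $F_{\ell-1}$ the entries outside $\Phi_\ell$. Then delete a maximal family of edge-disjoint paths of $h$ edges. The number of deleted entries is at most

$$b=C_\ell+jh=O(C_\ell).$$

What remains is a forest with maximum degree at most $2d_{\ell-1}$ and no path of $h$ edges. Call its components *pieces*. Each piece has at most $m=(2d_{\ell-1})^h$ nodes. Since $\gamma_{\ell-1}h\le(\gamma/9)(8+\gamma_\ell)\le\gamma$, we have $m=O(n^\gamma)$.

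Restoring the deleted entries affects at most $2b$ pieces, which contain at most $2bm$ nodes in total. Every other component of $F_{\ell-1}$ is a single piece, and at most $2r$ nodes are not isolated. Consequently

$$N_{\ell-1}\le N:=4b^2m^2+2rm .$$

Set $C_{\ell-1}=6Nd_{\ell-1}/n+a$. Using $d_{\ell-1}\le n^\gamma$ and $3\gamma=\delta/2$,

$$\frac{Nd_{\ell-1}}n=O\!\left(a^2n^{\delta/2-1}+n^{1-2\eta_\ell+\delta/2}+n^{-\delta/2}\right).$$

The first term is $O(a)$ because $a\le n^{1-\delta}$. The second is $O(n^{1-\eta_{\ell-1}})$ because $\eta_\ell\ge\delta$. The third is $O(1)$. So $C_{\ell-1}$ has the required size.

By (4) at level $\ell-1$, the event that $N_{\ell-1}\le N$ and $c_{\ell-1}>C_{\ell-1}$ has probability at most $2^{-a}$. Adding this and (6) to the bound (5) establishes (5) for $\ell-1$. This proves Lemma 3.

**Lemma 4:** There is a constant $K$ with the following property. Let $1\le a\le n^{1-\delta}$, and let a decision tree of depth at most $n^{2-\delta}$ output a set $Y$ of at most $n$ entries. Then

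$$\Pr\Big[\mathcal G\text{ and }|Y\cap E_0|\ge Ka+\tfrac\rho2|Y|\Big]\le K2^{-a}.$$

Extend the tree so that it also reads every entry of $Y$. Its depth is now at most $2n^{2-\delta}$. Let $k=Ka+\frac\rho2|Y|$, which is determined by the leaf.

In the $1$-blind experiment, condition on the leaf and the coarser array. By $(*)$, $|Y\cap E_0|$ is binomial with mean at most $|Y|q_1$. So (F1) and (2) give

$${\Pr}_1[|Y\cap E_0|\ge k]\le(2eq_1/\rho)^{Ka}\le n^{-\gamma_1Ka/4}.$$

By Lemma 2,

$$\Pr[|Y\cap E_0|\ge k\text{ and }c_1\le K_1a]\le2\,n^{(BK_1-\gamma_1K/4)a}.$$

This is at most $2^{-a}$ if $K\ge4(BK_1+1)/\gamma_1$. Taking also $K\ge2L+1$ and adding the bound of Lemma 3 proves Lemma 4.

We can now prove Theorem 1. Run the algorithm on the matrix (1). Call a run *successful* if $\mathcal G$ holds and the output consists of exactly $n$ distinct entries, at least $\rho n$ of them in $E_0$. By Lemma 1 this has probability at least $\rho/2$. By averaging, we may fix the random choices of the algorithm so that the probability is still at least $\rho/2$.

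Let $T_0=\lfloor n^{2-\delta}\rfloor$. If $T\le T_0$, the whole algorithm is one decision tree, and we let $Y$ be the set of the first $n$ entries it outputs. Lemma 4 with $a=\log_2n$ then bounds the success probability by $K/n$, a contradiction. Hence $T>T_0$. We may also assume $T\le n^3$.

Put $a=S+4\log_2n$. If $a>n^{1-\delta}$, then $S\ge n^{1-\delta}/2$ and $TS\ge n^{3-2\delta}/2\ge n^{3-\epsilon}$. So assume $a\le n^{1-\delta}$.

Divide the steps into $H=\lceil T/T_0\rceil$ consecutive blocks of at most $T_0$ steps. Then $H\le 2T/T_0\le n^2$. Each pair consisting of a block and a starting state defines a decision tree of depth at most $T_0$. Let $Y$ be the set of the first $n$ entries that this tree outputs.

There are at most $H2^S$ such trees. By Lemma 4, the probability that $\mathcal G$ holds and some tree has $|Y\cap E_0|\ge Ka+\frac\rho2|Y|$ is at most

$$H2^S\cdot K2^{-a}\le K/n^2<\rho/2 .$$

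So there is a successful run in which no tree has this property. In that run, the sets $Y$ of the blocks partition the $n$ output entries. Summing over the blocks,

$$\rho n\le HKa+\frac{\rho n}{2}.$$

It follows that $T\ge HT_0/2\ge\rho nT_0/(4Ka)$. Since $a\le5S\log_2n$, we obtain $TS=\Omega(n^{3-\delta}/\log n)$, which exceeds $n^{3-\epsilon}$. This proves Theorem 1.

## V. An Algorithm with Few Reads and Nearly Linear Memory

**Theorem 2:** There is a deterministic $(T,S)$-algorithm that outputs an MWM of every matrix in $\{0,\dots,W\}^{n\times n}$, whether or not the optimum is unique, with

$$T=O(n^2\log^2(nW)),\qquad S=O(n\log^2(nW)).$$

The computation between reads is unrestricted, as in Section II.

The algorithm applies the center of gravity method to the dual linear program, as in [13]. Searching for a violated constraint could take $n^2$ reads in every round. To avoid this, we round the costs to a few possible values and reconstruct what is known about each entry from a short record of the earlier rounds.

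For a cost matrix $g$, let $\mathrm{opt}(g)$ be the least cost of a perfect matching. A vector $z=(x,y)\in\mathbb R^{2n}$ is *feasible* for $g$ if $x_u+y_v\le g_{uv}$ for all entries. Its *value* $\mathrm{val}(z)$ is the sum of its coordinates. By linear programming duality, the largest value of a feasible vector is $\mathrm{opt}(g)$.

Let $\Lambda$ be the least power of two greater than $nW$, and let $V=\{0,1,2,4,\dots,\Lambda\}$. The algorithm keeps integer vectors $\alpha,\beta$ such that the reduced costs

$$g_{uv}=W-w_{uv}-\alpha_u-\beta_v$$

are nonnegative. The perfect matchings of least reduced cost are exactly the MWMs. Let $\tilde g_{uv}$ be the largest element of $V$ not exceeding $g_{uv}$. Both numbers are available from one read. We obtain **Algorithm 1**:

---

1) Set $\alpha=\beta=0$. Perform $1+\log_2\Lambda$ *phases*, each consisting of steps 2 to 4.

2) Set $Q=[-2\Lambda,2\Lambda]^{2n}$ and start an empty list of records.

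3) While $\mathrm{vol}(Q)\ge(4n)^{-2n}$, perform a *round*. Let $z=(x,y)$ be the centroid of $Q$. Scan the entries in a fixed order for the first one with $x_u+y_v>\tilde g_{uv}$.
   - If there is one, record $(u,v,\tilde g_{uv})$ and intersect $Q$ with $\{(x',y'):x'_u+y'_v\le\tilde g_{uv}\}$.
   - Otherwise, record a blank and intersect $Q$ with $\{z':\mathrm{val}(z')\ge\mathrm{val}(z)\}$.

4) Let $g'$ equal $\tilde g$ on the recorded entries and $\Lambda$ elsewhere, and let $M$ be a perfect matching of least cost for $g'$. Among the centroids of the blank rounds, take one $(x,y)$ of largest value. Choose $\tau\in[0,1)$ to maximize the value of $(\lfloor x+\tau\rfloor,\lceil y-\tau\rceil)$, rounding each coordinate, and add this vector to $(\alpha,\beta)$.

5) After the last phase, output $M$.

---

By (F4), each round multiplies the volume of $Q$ by at most $1-1/e$. A phase therefore has $O(n\log(nW))$ rounds.

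**Lemma 5:** Every phase has a blank round. The matching $M$ is optimal for the matrix $\tilde g$ of that phase, and the vector added in step 4 is feasible for $\tilde g$ with value $\mathrm{opt}(\tilde g)$.

We first note that $g'$ has an optimal feasible vector $z^*=(x^*,y^*)$ in $[-\Lambda,\Lambda]^{2n}$. Take any optimal vector and shift it so that $\max_vy^*_v=0$. By complementary slackness,

$$x^*_u=\min_v(g'_{uv}-y^*_v)\in[0,\Lambda],\qquad y^*_v=\min_u(g'_{uv}-x^*_u)\ge-\Lambda .$$

The cube $z^*-[0,1/(4n)]^{2n}$ lies in the initial $Q$ and satisfies every recorded constraint. All its points have value at least $\mathrm{opt}(g')-1/2$. Its volume exceeds the final volume of $Q$, so some blank round removed part of it.

The centroid $z$ of that round is feasible for $\tilde g$. Since $\tilde g\le g'$,

$$\mathrm{opt}(g')-\tfrac12<\mathrm{val}(z)\le\mathrm{opt}(\tilde g)\le\mathrm{opt}(g').$$

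Both optima are integers, so they are equal, and $M$ is optimal for $\tilde g$.

For the centroid $(x,y)$ chosen in step 4 and any $\tau$,

$$\lfloor x_u+\tau\rfloor+\lceil y_v-\tau\rceil<x_u+y_v+1\le\tilde g_{uv}+1 ,$$

so the rounded vector is feasible. Its average value over uniform $\tau$ is $\mathrm{val}(x,y)>\mathrm{opt}(\tilde g)-1/2$. The best $\tau$ therefore gives the integer value $\mathrm{opt}(\tilde g)$. This proves Lemma 5.

Since $\tilde g\le g$, the reduced costs stay nonnegative, and each phase lowers $\mathrm{opt}(g)$ by $\mathrm{opt}(\tilde g)$. In particular, $\mathrm{opt}(g)\le nW<\Lambda$ at all times.

A perfect matching either contains an entry with $\tilde g_{uv}=\Lambda$, or has $\tilde g$-cost at least half its $g$-cost. Hence $\mathrm{opt}(\tilde g)\ge\mathrm{opt}(g)/2$, and each phase at least halves the integer $\mathrm{opt}(g)$. It is zero at the start of the last phase. In that phase $M$ has $\tilde g$-cost zero, and hence $g$-cost zero, so $M$ is an MWM.

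The state consists of $\alpha$, $\beta$, the phase number, the records of the current phase, and the scan position. The records determine $Q$ and all earlier centroids of the phase, so these need not be stored. Each coordinate of $\alpha$ and $\beta$ changes by at most $2\Lambda$ per phase, and each record takes $O(\log(nW))$ bits. This gives the bound on $S$.

It remains to count reads. The records show which entries each earlier scan of the phase passed without finding a violation. Let $t_{uv}$ be the least element of $V$ that is at least $x_u+y_v$ for every earlier centroid whose scan passed $(u,v)$. If there is no such centroid, let $t_{uv}=0$. Then $t_{uv}\le\tilde g_{uv}$, and $t_{uv}$ is a function of the state.

In the current scan, an entry with $x_u+y_v\le t_{uv}$ is passed without being read. Every read therefore either ends the round or raises $t_{uv}$ to a larger element of $V$. A phase makes at most $n^2|V|+O(n\log(nW))$ reads, and there are $O(\log(nW))$ phases. This proves Theorem 2.

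## VI. Comparison with Earlier Results

In this section the weights are polynomially bounded integers, and $\tilde O(\cdot)$ hides powers of $\log n$.

**Algorithms:** With $\tilde O(n)$ bits of memory, the Hungarian method makes $O(n^3)$ reads and the method of [4] makes $\tilde O(n^{2.5})$. The CNC algorithm uses the same memory and $O(n^2)$ reads per iteration. Its iteration bound is $O(nW/\Delta)$, where $\Delta>0$ is the gap between the two best matchings.

Algorithm 1 makes $\tilde O(n^2)$ reads with this memory, so its product $TS$ is $\tilde O(n^3)$. Unlike the other three, it is not designed to be fast between reads. By Theorem 1, no algorithm has product $O(n^{3-\epsilon})$ for all polynomially bounded weights. In particular, any iterative scheme that makes $O(n^2)$ reads per iteration, keeps $S$ bits and stops after $k$ iterations has $kS\ge n^{1-o(1)}$.

**Time-Memory Lower Bounds:** Tradeoffs in this model are known for sorting [6], [7] and for algebraic problems [8]. Sorting reduces to MWM, but this yields only $TS=\Omega(n^2)$, the size of the input here. The tradeoffs of [17] concern pairing identical cards, which is a different problem. Streaming lower bounds for matching [9], [10] apply to larger memories, but they rely on the input being read in a fixed order.

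**Query Lower Bounds:** The results of [11], [12] show that estimating the size of a matching to within a small constant times $n$ takes nearly quadratically many queries. They do not restrict memory and cannot exceed the input size. For a tradeoff we need Lemma 4, whose bound is exponentially small in the number of optimal edges found. The random potentials and the comparison in Lemma 2 are what provide this.

## VII. Conclusion and Discussion

For polynomially bounded integer weights, the least possible product of reads and memory for bipartite MWM has exponent exactly 3. Memory nearly linear in $n$ is both necessary and sufficient for a nearly quadratic number of reads. The lower bound applies to the running time of every algorithm, including message passing on any graph with any schedule.

Three questions are left open. First, Theorem 1 needs weights as large as $n^{O(\log(2/\epsilon))}$, and it concerns producing the matching. We have not proved it for $0/1$ weights or for computing only the optimal weight. Second, Theorem 2 counts reads. It would be valuable to reach $\tilde O(n^2)$ actual operations with $\tilde O(n)$ memory, especially by a distributed update rule. Third, Algorithm 1 meets the tradeoff only when $S$ is close to $n$, and the true number of reads for much smaller memories may be far larger than Theorem 1 shows.

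## References

[1] Y.-S. Cheng, M. Neely and K. M. Chugg, "Iterative Message Passing Algorithm for Bipartite Maximum Weighted Matching," *Proc. IEEE ISIT*, 2006.

[2] M. Bayati, D. Shah and M. Sharma, "Maximum Weight Matching via Max-Product Belief Propagation," *Proc. IEEE ISIT*, 2005.

[3] E. Lawler, *Combinatorial Optimization: Networks and Matroids*, Dover, 2001.

[4] H. N. Gabow and R. E. Tarjan, "Faster Scaling Algorithms for Network Problems," *SIAM J. Computing*, vol. 18, 1989.

[5] J. van den Brand, Y. T. Lee, D. Nanongkai, R. Peng, T. Saranurak, A. Sidford, Z. Song and D. Wang, "Bipartite Matching in Nearly-linear Time on Moderately Dense Graphs," *Proc. FOCS*, 2020.

[6] A. Borodin and S. Cook, "A Time-Space Tradeoff for Sorting on a General Sequential Model of Computation," *SIAM J. Computing*, vol. 11, 1982.

[7] P. Beame, "A General Sequential Time-Space Tradeoff for Finding Unique Elements," *SIAM J. Computing*, vol. 20, 1991.

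[8] K. Abrahamson, "Time-Space Tradeoffs for Algebraic Problems on General Sequential Machines," *J. Computer and System Sciences*, vol. 43, 1991.

[9] V. Guruswami and K. Onak, "Superlinear Lower Bounds for Multipass Graph Processing," *Algorithmica*, vol. 76, 2016.

[10] S. Assadi and R. Raz, "Near-Quadratic Lower Bounds for Two-Pass Graph Streaming Algorithms," *Proc. FOCS*, 2020.

[11] S. Behnezhad, M. Roghani and A. Rubinstein, "Approximating Maximum Matching Requires Almost Quadratic Time," *Proc. STOC*, 2024.

[12] A. Azarmehr, S. Behnezhad, M. Roghani and A. Rubinstein, "Tight Pair Query Lower Bounds for Matching and Earth Mover's Distance," *Proc. FOCS*, 2025.

[13] J. Blikstad, J. van den Brand, Y. Efron, S. Mukhopadhyay and D. Nanongkai, "Nearly Optimal Communication and Query Complexity of Bipartite Matching," *Proc. FOCS*, 2022.

[14] P. Erdős and A. Rényi, "On Random Matrices," *Publ. Math. Inst. Hungarian Acad. Sci.*, vol. 8, 1964.

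[15] K. Mulmuley, U. V. Vazirani and V. V. Vazirani, "Matching Is as Easy as Matrix Inversion," *Combinatorica*, vol. 7, 1987.

[16] B. Grünbaum, "Partitions of Mass-Distributions and of Convex Bodies by Hyperplanes," *Pacific J. Mathematics*, vol. 10, 1960.

[17] A. Chakrabarti and Y. Chen, "Time-Space Tradeoffs for the Memory Game," arXiv:1712.01330, 2017.
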